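# THE SIZE OF THE SET OF MEAN VALUE POINTS OF A DIFFERENTIABLE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the set of points at which the multidirectional mean value inequality of Clarke and Ledyaev holds, for a Fréchet differentiable function on Hilbert space. If this set is nonempty and the interval [x, Y] does not lie on a line, then the set does not have σ-finite length. If in addition [x, Y] is finite-dimensional, then covering the set takes more than δ⁻¹(log 1/δ)^J balls of radius δ, for every J and all small δ. In finite dimensions neither bound can be improved, even for Lipschitz functions. We deduce sharp conditions on exceptional sets for weak monotonicity in ℝⁿ, and sharp bounds in Weil's gradient problem.

**RÉSUMÉ.** Pour une fonction Fréchet-différentiable, on minore la taille de l'ensemble, supposé non vide, des points où l'inégalité de Clarke et Ledyaev est satisfaite. En dimension finie au moins égale à deux, les bornes obtenues sont optimales.

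## 1. INTRODUCTION

This article asks how much of the derivative one must know in order to apply a mean value inequality. In one variable the answer is classical. If f is everywhere differentiable, x ≠ y and r < f(y) − f(x), then

$$r<f'(z)(y-x)$$

for a set of points z between x and y having positive measure. Null sets may therefore be ignored.

Clarke and Ledyaev [3] replaced the point y by a closed, bounded, convex set Y, and the segment by the convex hull [x, Y] of {x} ∪ Y. For f differentiable on ℝⁿ and r < min_Y f − f(x), they showed that the set of *mean value points*

$$M:=\{z\in[x,Y]:\ r<\langle f'(z),y-x\rangle\ \ \forall y\in Y\}\tag{1.1}$$

is nonempty. We determine how small M can be when n ≥ 2 and [x, Y] has interior points. It never has σ-finite length, and the number N(M, δ) of balls of radius δ needed to cover it satisfies

$$\lim_{\delta\downarrow0}\frac{\log(\delta N(M,\delta))}{\log\log(1/\delta)}=\infty.\tag{1.2}$$

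Both statements are optimal. The set M can be null for any prescribed Hausdorff measure for which segments are null, while the divergence in (1.2) is as slow as we please. The first lower bound holds in Hilbert space as well.

The closest earlier work concerns Weil's problem on the size of a nonempty set {z : f′(z) ∈ G}, where G is open. Buczolich [1] proved that such a set has positive length. Holický, Malý, Weil and Zajíček [9] proved that its projections onto lines have positive length and that it is not σ-porous. Buczolich [2] then showed that it can be Lebesgue null (see also [4], [11]), and Zelený [13] that it can have Hausdorff dimension one. We strengthen the lower bound on length, add the bound (1.2), and match both by an example.

Section 2 contains the main result, and Section 3 the covering estimate. The example is built in Section 4. Section 5 treats the weak monotonicity theorem of [3], where each additional direction turns out to lower by one the dimension of the sets that may be ignored. Section 6 returns to Weil's problem and gives an application to partial differential equations.

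Throughout, H is a real Hilbert space and B its closed unit ball. "Differentiable" means Fréchet differentiable. We write |A| for the outer Lebesgue measure of A ⊂ ℝ. A *gauge* is a positive nondecreasing function h on (0, ∞) with h(0+) = 0, and $\mathcal H^h$ is its Hausdorff measure. We write $\mathcal H^s$ when h(δ) = δ^s, and *length* means $\mathcal H^1$. The number N(A, δ) refers to closed balls. A bounded set A is *s-thin* if, for some J,

$$N(A,\delta)\le\delta^{-s}(\log 1/\delta)^J\quad\text{for arbitrarily small values of }\delta .$$

## 2. THE MAIN RESULT

Let x ∈ H, and let Y ⊂ H be nonempty, closed, bounded and convex. Let f : H → (−∞, ∞] be lower semicontinuous, and differentiable at every point of [x, Y]. Fix r ∈ ℝ and define M by (1.1). Our starting point is the following.

**Theorem (Clarke–Ledyaev [3, Theorem 4.1]).** *If f is bounded below on [x, Y] and r < inf_Y f − f(x), then for every ε > 0 there is z ∈ M with $f(z)<\inf_{[x,Y]}f+|r|+\epsilon$.*

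**Theorem 2.1.** *Suppose that [x, Y] is not contained in a line. If an open set V meets M, then M ∩ V does not have σ-finite length.*

The bound on f(z) persists near z, so we obtain:

**Corollary 2.1.** *If [x, Y] is not contained in a line, the point z in the Clarke–Ledyaev theorem can be chosen outside any prescribed set of σ-finite length.*

*Remark 2.1.* Nothing similar holds for the nonsmooth inequality [3, Theorem 2.1]. Take f = ‖·‖, x = 0, Y = B and r = −1/2. Only at the origin does a subgradient satisfy the required inequality.

The idea of the proof is as follows. After a normalization, the relevant mean value points are those at which the best rate of ascent of a function g is less than 1, while this rate is bounded away from 0 everywhere. Near such a point g is almost affine, so every ascent must gain a fixed part of its height at mean value points. Ascents can start from many places side by side, and so most levels of g are attained many times.

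We use three standard facts.

- *Ekeland's principle* [7]. Let Φ be continuous and bounded above on a complete metric space. For each point a₀ and each ε > 0 there is a point a with Φ(a) ≥ Φ(a₀) and Φ ≤ Φ(a) + ε dist(·, a).
- *Eilenberg's inequality* [8, 2.10.25], in the following form. If A is σ-finite for $\mathcal H^s$, k ≤ s, and g : A → ℝᵏ is Lipschitz, then almost every fibre of g is σ-finite for $\mathcal H^{s-k}$.
- A continuous real function on a Polish space maps Borel sets to Lebesgue measurable sets [10].

*Proof of Theorem 2.1.* We may take x = 0. The set Ω := [0, Y] is convex and weakly compact. Let Ω° be its interior if this is nonempty, and $\bigcup_{0\le t<1}t\Omega$ otherwise. In both cases, for c ∈ Ω° and small s > 0,

$$c+s\Omega\subset\Omega^\circ,\qquad (1-3s)\Omega+sc+s\Omega\subset\Omega^\circ.\tag{2.1}$$

**Lemma 1.** *Let an open set V′ meet A ⊂ Ω, and let ε > 0. There are an open ball U ⊂ V′ meeting A and a vector p such that*

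$$|f(w)-f(z)-\langle p,w-z\rangle|\le\epsilon\|w-z\|\qquad\forall z\in\bar A\cap U,\ \forall w\in U.$$

*In particular, f is Lipschitz on $\bar A\cap U$, and ‖f′ − p‖ ≤ ε there.*

Let A_k consist of those $z\in\bar A\cap V'$ for which

$$|f(w)-f(z)-\langle f'(z),w-z\rangle|\le\tfrac\epsilon4\|w-z\|\quad\text{whenever }\|w-z\|\le2/k.$$

By Baire's theorem, some A_k is dense in $\bar A\cap U$ for an open ball U ⊂ V′. We may take U to have centre z₀ ∈ A_k and radius at most 1/k. Put p = f′(z₀). For z ∈ A_k ∩ U and ‖v‖ = 1/k, expand f(z₀ + v) − f(z₀ − v) about z₀ and about z. Comparing the two expansions gives ‖f′(z) − p‖ ≤ 3ε/4. The asserted inequality follows for z ∈ A_k ∩ U, and by continuity for $z\in\bar A\cap U$. This proves Lemma 1.

**Lemma 2.** *There are an open ball U ⊂ V, a vector q, numbers α, b > 0, and a closed convex set D with 0 ∈ D ⊂ bΩ, having the following properties. Put*

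$$g:=\langle q,\cdot\rangle-f,\qquad\theta(z):=\max_{d\in D}\langle g'(z),d\rangle,$$

$$S_\lambda:=\{z\in\Omega^\circ\cap U:\theta(z)<\lambda\},\qquad F:=\overline{S_1}\cap U.$$

*Then θ ≥ α on Ω° ∩ U, the set F is a nonempty subset of M, and g is Lipschitz on F.*

The function m(p) := min_{y∈Y} ⟨p, y⟩ is Lipschitz with constant R := sup_Y ‖y‖. Take $\bar z\in M\cap V$ and put

$$\bar p:=f'(\bar z),\quad\beta:=\tfrac15(m(\bar p)-r),\quad r':=r+\beta,\quad A:=\{z\in\Omega^\circ:m(f'(z))>r'\}.$$

We first check that A meets V. Let c ∈ Ω° and $w=(1-3s)\bar z+sc$. For small s, the set w + sΩ lies in Ω° ∩ V. By differentiability at $\bar z$, the function f is bounded on it and $\inf_{w+sY}f-f(w)>sr'$. The Clarke–Ledyaev theorem then gives a point of A in w + sΩ.

Fix a nonzero y₀ ∈ Y, and let γ := β‖y₀‖²/R² ≤ β. Apply Lemma 1 to A and V with ε = γ/(2R), obtaining U and p. On $\bar A\cap U$ we have m(f′) > r′ − 2Rε ≥ r, so this set lies in M.

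We next choose q and y₁ ∈ Y with

$$m(q)>r',\qquad\langle q-p,y_1\rangle\ge\gamma.$$

If m(p) ≤ r′ + 2β, take $q=\bar p$ and let y₁ attain m(p). Otherwise take q = p + βy₀/R² and y₁ = y₀. Now set

$$D:=\{ty:\ y\in Y,\ t\ge0,\ t(\langle q,y\rangle-r')\le1\}.$$

This set is convex and weakly compact, and aΩ ⊂ D ⊂ bΩ for some a, b > 0. The inequality θ(z) < 1 means that

$$\langle q-f'(z),y\rangle<\langle q,y\rangle-r'\qquad\forall y\in Y.$$

Hence S₁ = A ∩ U and $F=\bar A\cap U$. On S₁ we have θ ≥ a⟨q − f′, y₁⟩ ≥ aγ/2, and on the rest of Ω° ∩ U we have θ ≥ 1. This proves Lemma 2.

The next lemma is a quantitative form of the minimization argument of [3].

**Lemma 3.** *Let 0 < μ < λ ≤ 1 and s > 0. Suppose that w + sD ⊂ Ω° ∩ U and that g ≤ g(w) + μs on w + sD. Then*

$$|g(S_\lambda\cap(w+sD))|\ge\alpha(1-\mu/\lambda)s.$$

Let O ⊂ ℝ be any open set containing the image in question, and put

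$$\varphi(t):=\int_{g(w)}^t\Big(\frac1\lambda+\frac{\mathbf 1_O}\alpha\Big).$$

If z ∈ w + sD and d ∈ D attains θ(z), then

$$\liminf_{\tau\downarrow0}\frac{\varphi(g(z+\tau d))-\varphi(g(z))}\tau\ge1.\tag{2.2}$$

Indeed, either θ(z) ≥ λ, or else g(z) ∈ O and θ(z) ≥ α.

Fix κ ∈ (0, 1). The function Φ(t, v) := φ(g(w + v)) − κt is continuous and bounded above on the closed set {(t, v) : 0 ≤ t ≤ s, v ∈ tD}. Apply Ekeland's principle from (0, 0), with ε(1 + sup_D ‖d‖) < 1 − κ. The resulting point (t, v) has Φ(t, v) ≥ 0. If t < s, the points (t + τ, v + τd) are admissible for small τ, and (2.2) contradicts the choice of (t, v). Therefore t = s, and

$$\kappa s\le\varphi(g(w+v))\le\mu s/\lambda+|O|/\alpha.$$

Letting κ ↑ 1 proves Lemma 3.

Suppose now that M ∩ V has σ-finite length. Then so does F, which is consequently separable, and hence Polish. By Eilenberg's inequality, F ∩ g⁻¹(t) is countable for almost every t.

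The set S := S₁ is Borel. Indeed, a point z ∈ Ω° ∩ U belongs to S exactly when, for some k,

$$z+\tfrac1kD\subset\Omega,\qquad g(z+\tau d)\le g(z)+(1-\tfrac1k)\tau\quad\forall d\in D,\ \forall\tau\in[0,\tfrac1k],$$

and for fixed k these conditions define a closed set.

For W in a countable base of F, let T_W be the set of t for which S ∩ W ∩ g⁻¹(t) is a singleton. This set is measurable: it is obtained from g(S ∩ W) by removing the sets g(S ∩ W′) ∩ g(S ∩ W″), where W′ and W″ are disjoint basic subsets of W. We claim that T_W is null.

Otherwise, take a density point t₀ ∈ T_W and a point z ∈ S ∩ W with g(z) = t₀. Fix μ ∈ (θ(z), 1). Since Ω is not contained in a line, Y contains two linearly independent vectors. Let e₁, e₂ be positive multiples of them, so large that the sets ie₁ + je₂ + D, for integers i and j, are pairwise disjoint. Given k, consider

$$P_{ij}:=z+s(ie_1+je_2+D),\qquad1\le i,j\le k.$$

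For small s we have S ∩ P_{ij} ⊂ W. By (2.1) and differentiability at z, Lemma 3 applies to each P_{ij}, with λ = 1. Thus each of the k² sets g(S ∩ P_{ij}) has measure at least α(1 − μ)s. These sets lie in an interval I of length Lks centred at t₀, where L is independent of k and s. Their intersections with T_W are pairwise disjoint. Hence, as s ↓ 0,

$$k^2\alpha(1-\mu)s\le|I|+k^2|I\setminus T_W|=Lks+o(s).$$

This is false for large k, which proves the claim.

Lemma 3, applied at any point of S, also gives |g(S)| > 0. We can therefore choose t ∈ g(S), lying in no T_W, such that F ∩ g⁻¹(t) is countable. But S ∩ g⁻¹(t) is then nonempty and has no isolated point. Its closure in the Polish space F is uncountable, a contradiction. □

## 3. A REFINEMENT IN FINITE DIMENSIONS

We keep the hypotheses and notation of Section 2.

**Theorem 3.1.** *Suppose that [x, Y] has finite dimension n ≥ 2, and let an open set V meet M. Then M ∩ V cannot be covered by countably many 1-thin sets. In particular, for every J,*

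$$N(M\cap V,\delta)>\delta^{-1}(\log1/\delta)^J\quad\text{for all sufficiently small }\delta.$$

The logarithms have a simple origin. Beside each piece of M of positive length, Lemma 3 finds further such pieces at every dyadic distance. This multiplies the count by log(1/δ). Lemma 1 supplies enough uniformity to repeat the argument J times.

*Proof.* Take x = 0 and restrict f to the span of Y. Then H = ℝⁿ and Ω° is open. Apply Lemma 2. If countably many 1-thin sets cover F, then by Baire's theorem the closure of one of them contains S₁ ∩ V′, for some open set V′ meeting S₁. It therefore suffices to show that S₁ ∩ V′ is not 1-thin.

Fix J, and fix κ > 0 with κD ⊂ (−1/2, 1/2)ⁿ. Set λ_{J+1} = 1 and U_{J+1} = V′ ∩ U ∩ Ω°. We proceed downward through i = J, …, 0. Given that U_{i+1} meets $S_{\lambda_{i+1}}$, choose λ_i < λ_{i+1} so that it also meets $S_{\lambda_i}$. Put

$$\epsilon_i:=\kappa(\lambda_{i+1}-\lambda_i)/(8\sqrt n).$$

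Lemma 1 gives an open ball U_i ⊂ U_{i+1} meeting $S_{\lambda_i}$ such that

$$|g(w)-g(z)-\langle g'(z),w-z\rangle|\le\epsilon_i\|w-z\|\qquad\forall z\in S_{\lambda_i}\cap U_i,\ \forall w\in U_i.\tag{3.1}$$

Choose a half-open dyadic cube P₀ ⊂ U₀ meeting $S_{\lambda_0}$. Say that a proper dyadic subcube P of P₀ has *type i* if its parent meets $S_{\lambda_i}$. If P has side ℓ, its subcubes of *generation k* are those of side 2⁻ᵏℓ.

Let P have type i ≤ J, centre w and side ℓ, and put s = κℓ. Using (3.1) at a point of $S_{\lambda_i}$ in the parent, we find

$$g(w+sd)-g(w)\le\lambda_is+4\sqrt n\,\epsilon_i\ell=\tfrac12(\lambda_i+\lambda_{i+1})s\qquad\forall d\in D.$$

By Lemma 3, $|g(S_{\lambda_{i+1}}\cap P)|$ is at least a constant multiple of ℓ. Let a_j be the number of subcubes of P of generation j that meet $S_{\lambda_{i+1}}$. Since g is Lipschitz on S₁, it follows that

$$a_j\ge c\,2^j\qquad\forall j\ge0,\tag{3.2}$$

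where c > 0 is independent of P and j.

Let ν(P, k) count the subcubes of P of generation k that meet S₁. We claim that there are constants c_i > 0 such that

$$\nu(P,k)\ge c_i2^k(k+1)^{J-i}\qquad\text{for all }k\ge0\text{ and all }P\text{ of type }i.\tag{3.3}$$

For i = J, and also for k ≤ 1, this follows from (3.2). Assume (3.3) for i + 1. Let P have type i, let k ≥ 2, and put l = ⌊k/2⌋. Select the following subcubes of P:

- for 1 ≤ j ≤ l, the 2ⁿa_{j−1} − a_j cubes of generation j which miss $S_{\lambda_{i+1}}$ but whose parents meet it;
- the a_l cubes of generation l which meet $S_{\lambda_{i+1}}$.

These cubes are disjoint and have type i + 1. The sum of their sides, divided by ℓ, is

$$\sum_{j=1}^l(2^na_{j-1}-a_j)2^{-j}+a_l2^{-l}\ \ge\ (2^{n-1}-1)\sum_{j=0}^{l-1}a_j2^{-j}\ \ge\ cl.$$

Applying the induction hypothesis in each of them gives

$$\nu(P,k)\ge cl\cdot c_{i+1}2^k(k-l+1)^{J-i-1},$$

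which proves (3.3).

A child of P₀ has type 0. Hence N(S₁ ∩ V′, δ) ≥ c′δ⁻¹(log 1/δ)^J for some c′ > 0 and all small δ. Since J is arbitrary, S₁ ∩ V′ is not 1-thin. □

## 4. OPTIMALITY OF THE TWO BOUNDS

In this section H = ℝⁿ with n ≥ 2. We fix functions h > 0 and ψ, defined for small δ > 0, such that

$$\liminf_{\delta\downarrow0}h(\delta)/\delta=0,\qquad\lim_{\delta\downarrow0}\psi(\delta)=\infty.\tag{4.1}$$

**Theorem 4.1.** *Let K be a closed convex set containing no line. Let f₀ be continuous on a compact set Q, and let 0 < ε < 1. There are a Lipschitz, everywhere differentiable function f on ℝⁿ and a compact set Z ⊂ Q such that:*

*(a) |f − f₀| < ε on Q, f is $C^\infty$ off Z, and f′(z) ∉ K for z ∈ Q ∖ Z;*

*(b) for each η > 0, Z is covered by finitely many balls of radii δ_i < η with Σ h(δ_i) < η;*

*(c) $N(Z,\delta)\le\delta^{-1}(\log1/\delta)^{\psi(\delta)}$ for all small δ.*

**Corollary 4.1.** *Let Y be compact and convex, and let [x, Y] have interior points. Let r ∈ ℝ, with r < 0 if x ∈ Y, and suppose that h is a gauge. There is a Lipschitz, everywhere differentiable f with r < min_Y f − f(x) for which*

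$$\mathcal H^h(M)=0,\qquad N(M,\delta)\le\delta^{-1}(\log1/\delta)^{\psi(\delta)}\quad\text{for all small }\delta.$$

To obtain the corollary, choose a linear f₀ with r < min_Y f₀ − f₀(x). Apply the theorem with ε small, h(2δ) in place of h(δ), Q = [x, Y], and

$$K=\{p:\langle p,y-x\rangle\ge r\ \ \forall y\in Y\}.$$

This set contains no line because Y − x spans ℝⁿ, and (a) gives M ⊂ Z.

We shall push the gradient out of K by small steps along separating hyperplanes. This way of forcing gradients to converge comes from the games of Malý and Zelený [11] and of Deville and Matheron [4]. Our verification of differentiability follows the pattern of [4]. Constructions with one-dimensional exceptional sets appear in [13] and, for Zygmund functions, in [5]. Powers of logarithms occur in a related count of Dymond and Maleva [6]. The feature needed here is that each step fails only in tubes whose width can be chosen *after* all the constants of the construction.

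*Proof of Theorem 4.1.* A *scale* is a 1-Lipschitz function ρ : ℝⁿ → (0, 1].

**Lemma 4.** *There is L = L(n), and for each η > 0 there are σ = σ(n, η) > 0 and C = C(n, η), with the following property. Let W be compact, ρ a scale, and ν a unit vector field with ‖ν(x) − ν(y)‖ ≤ σ whenever ‖x − y‖ ≤ ρ(x). Then there is a finite union Γ of segments such that*

*(i) for each x, the part of Γ in x + ½ρ(x)B lies on at most C lines.*

*Moreover, for every w > 0 there is $u\in C^\infty(\mathbb R^n)$ such that, with $\rho^*:=\min\{\rho,\,w+\operatorname{dist}(\cdot,\Gamma)\}$:*

*(ii) |u| ≤ ηρ, and u is supported in $\bigcup_{a\in W}(a+\rho(a)B)$;*

*(iii) ‖u′‖ ≤ L, |⟨u′, ν⟩| ≤ η, and $\|u''\|\le C/\rho^*$;*

*(iv) ‖u′(x)‖ ≥ 1 if x ∈ W and dist(x, Γ) ≥ w.*

To prove this, let τ > 0 be small in terms of n and η, and take σ = τ/2. The constants κ, c₁, C₁, and those implied by O(·), will depend only on n.

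*A covering.* For a ∈ W, let P_a be the orthogonal projection onto $\nu(a)^\perp$, and put

$$\|v\|_a^2:=\|P_av\|^2+\tau^2\langle v,\nu(a)\rangle^2,\qquad r_a:=\tau^2\rho(a),$$

$$E_a(t):=\{x:\|x-a\|_a\le tr_a\},\qquad E_a:=E_a(23\sqrt n).$$

For small τ we have $E_a\subset a+\frac1{10}\rho(a)B$. If E_a meets E_b, then r_a and r_b agree within a factor 2, and so do the norms ‖·‖_a and ‖·‖_b.

Choose a maximal set of *centres* a ∈ W for which the sets E_a(1) are disjoint. It is finite, and the corresponding sets E_a(5) cover W. Call two centres, possibly equal, *neighbours* if E_a meets E_b. By comparison of volumes, each centre has O(1) neighbours.

*Vectors in general position.* For each centre a, take an orthonormal basis e₁, …, e_{n−1} of $\nu(a)^\perp$. We attach to a the 4(n − 1) vectors

$$\xi=\pm e_i\pm\tau\nu(a)+\zeta,$$

each with its own perturbation $\zeta\in\nu(a)^\perp$ of norm at most 1/(2√n).

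The perturbations are chosen one at a time. Consider the origin and the vectors already attached to neighbours of a. We require the new vector to be at distance at least κ from the affine hull of any n − 1 or fewer of these points. Their images under P_a give O(1) proper affine subspaces of $\nu(a)^\perp$ to be avoided, so this is possible for some κ = κ(n) > 0.

Now take at most n points from among the origin and the vectors attached to mutually neighbouring centres. List them in order of choice, with the origin first if it is included. Each is at distance at least κ from the affine hull of its predecessors, and all have norm at most 2. The matrix of their differences from the first point therefore has its least singular value bounded below in terms of n. For vectors attached to mutually neighbouring centres, this has two consequences.

(α) A convex combination of at most n − 1 of them has norm at least c₁ > 0.

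(β) If n distinct ones are the gradients of affine functions ℓ₁, …, ℓ_n, then Λ := {ℓ₁ = ⋯ = ℓ_n} is a line, and dist(x, Λ) ≤ C₁ max_{i,j} |ℓ_i(x) − ℓ_j(x)|.

*A piecewise affine function.* The *pieces* at a centre a are the functions 11r_a + ⟨ξ, x − a⟩, where ξ is attached to a. Their minimum φ_a satisfies

$$11r_a-2\|x-a\|_a\le\varphi_a(x)\le11r_a-\frac{\|x-a\|_a}{2\sqrt n}.$$

So φ_a ≥ r_a on E_a(5), and φ_a < 0 off E_a(22√n). The function u₀ := max{0, max_a φ_a} is 2-Lipschitz.

For every n distinct pieces with mutually neighbouring centres, intersect the line Λ of (β) with the sets E_a of these centres. Let Γ be the union of the resulting segments. If E_a meets x + ½ρ(x)B, then ρ(a) is comparable to ρ(x). The balls a + r_aB are disjoint, so there are O(τ⁻²ⁿ) such centres. This gives (i).

Say that a piece ℓ at a *occurs* in a set if ℓ = φ_a = u₀ somewhere in that set. Suppose that it occurs in x + dB, where d ≤ τ³ρ(x). Then ρ(x) and ρ(a) agree within a factor 2, so d ≤ 2τr_a. For small τ it follows that x + 8C₁dB ⊂ E_a. Also |ℓ(x) − u₀(x)| ≤ 4d. Thus the centres of all pieces occurring in x + dB are mutual neighbours, and (β) yields

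$$n\text{ distinct pieces occur in }x+dB\ \Longrightarrow\ \operatorname{dist}(x,\Gamma)\le8C_1d.\tag{4.2}$$

*Smoothing.* Off any closed set there is a smooth function comparable to the distance Δ from the set, whose derivatives of order j are $O(\Delta^{1-j})$, with constants independent of the set [12, Chapter VI, Theorem 2]. Apply this to the graph of $\rho^*$ in ℝⁿ⁺¹, and restrict to ℝⁿ × {0}. We obtain a smooth function s with

$$0<s\le\rho^*,\qquad\rho^*=O(s),\qquad s'=O(1),\qquad s''=O(1/\rho^*).$$

Let χ be a smooth probability density supported in B, put d := τ³s, and define

$$u_1(x):=\int u_0(x+d(x)y)\chi(y)\,dy.$$

This function is smooth, and

$$u_1'(x)=\int u_0'(x+d(x)y)\chi(y)\,dy+d'(x)\int\langle u_0'(x+d(x)y),y\rangle\chi(y)\,dy.\tag{4.3}$$

The first term is a convex combination of 0 and the gradients of pieces occurring in x + d(x)B. The second is O(τ³). Hence ‖u₁′‖ ≤ 3 and ⟨u₁′, ν⟩ = O(τ). Also u₁ = O(τ²ρ), and u₁ is supported in the union of the sets E_a over the centres. Substituting z = x + d(x)y in (4.3) and differentiating the kernels gives $u_1''=O(\tau^{-3}/\rho^*)$.

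Finally, let x ∈ W and dist(x, Γ) ≥ w. Then u₀ > 0 on x + d(x)B, so 0 does not enter the convex combination. Since d(x) ≤ 2τ³ dist(x, Γ), (4.2) shows that at most n − 1 pieces occur in this ball. By (α), ‖u₁′(x)‖ ≥ c₁/2. For small τ, the function u := 2u₁/c₁ therefore proves Lemma 4, with L = 6/c₁.

A *chain* will mean a finite family of nonempty closed convex sets, totally ordered by inclusion.

**Lemma 5.** *For each R > 0 there are chains $\mathcal K_1\subset\mathcal K_2\subset\cdots$ with a common largest member K⁺ ⊃ K and a common smallest member K⁻ disjoint from RB, such that consecutive members of $\mathcal K_l$ differ by a set of diameter at most 1/l.*

We may assume K ≠ ∅. Since K contains no line, its support function is bounded on some ball. In suitable orthonormal coordinates (v, t) ∈ ℝⁿ⁻¹ × ℝ, the set K therefore lies in the epigraph K⁺ of a function

$$\gamma^+(v)=c\sqrt{1+\|v\|^2}-b,\qquad c>0.$$

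Take a smooth convex function λ on ℝ with λ′ > 0, λ > R, and λ(t) = t for large t. Let K⁻ be the epigraph of γ⁻ := λ ∘ γ⁺ ≥ γ⁺. Both γ⁺ and γ⁻ belong to the class $\mathcal G$ of smooth functions which have positive definite Hessian and equal γ⁺ off a compact set. By convexity, all members of $\mathcal G$ are c-Lipschitz.

Given γ₀ ≤ γ₁ in $\mathcal G$, take a smooth nonnegative partition of unity χ₁, …, χ_m on the support of γ₁ − γ₀, with supports of small diameter. The functions

$$\gamma_0+\frac{i+\chi_1+\dots+\chi_j}k(\gamma_1-\gamma_0),\qquad0\le i<k,\quad0\le j\le m,$$

increase from γ₀ to γ₁ in lexicographic order. Each is within O(1/k), in the C² norm, of a convex combination of γ₀ and γ₁. So they belong to $\mathcal G$ when k is large. Consecutive ones differ by O(1/k), and only on the support of one χ_j. Their epigraphs thus differ by sets of diameter as small as we wish. Repeated refinement, starting from γ⁺ ≤ γ⁻, proves Lemma 5.

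**Lemma 6.** *Let $\mathcal K$ be a chain with smallest member K⁻. Let β > 0, and let Π be a compact set on which dist(·, K⁻) ≥ β. There is a continuous unit vector field e on Π such that*

$$\langle p-q,e(p)\rangle\ge\beta/2\quad\text{whenever }q\in K'\in\mathcal K\text{ and }\operatorname{dist}(p,K')\ge\beta.$$

For p₀ ∈ Π, take the largest member at distance at least β from p₀, and the unit vector pointing to p₀ from the nearest point of that member. This vector has the required property for all p near p₀, since the larger members stay at distance less than β. Combine these vectors by a partition of unity. The inequalities are preserved, and the one for K⁻ shows that the combination never vanishes. Its norm is at most 1, so normalizing preserves the inequalities too. This proves Lemma 6.

*The construction.* After an approximation within ε/2, we may assume that $f_0\in C_c^\infty(\mathbb R^n)$. Apply Lemma 5 with R = 1 + sup ‖f₀′‖. Divide the steps k = 0, 1, 2, … into consecutive *stages*, stage l having as many steps as $\mathcal K_l$ has members. Let l(k) be the stage of step k, and put

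$$\beta_k:=10^{-k}\le1/l(k),\qquad\eta_k:=\epsilon\beta_k/20,\qquad\rho_0:=1.$$

Step k will involve a width w_k ∈ (0, 1), to be specified at the end. We call a quantity *uniform* if it does not depend on any of the widths.

Suppose that we have a smooth f_k, a scale ρ_k and a uniform constant A_k such that, everywhere on ℝⁿ,

$$\|f_k'\|\le A_k,\qquad\|f_k''\|\le A_k/\rho_k,\qquad\operatorname{dist}(f_k',K^-)>\beta_k.\tag{4.4}$$

This is so for k = 0. Let e_k be the field of Lemma 6 for $\mathcal K_{l(k)}$, β_k and the set

$$\{p:\|p\|\le A_k,\ \operatorname{dist}(p,K^-)\ge\beta_k\}.$$

These data are uniform. Put ν_k := e_k ∘ f_k′. By (4.4) and the uniform continuity of e_k, there is a uniform c_k ∈ (0, 1/2] such that the scale $\bar\rho_k:=c_k\rho_k$ satisfies

$$\|x-y\|\le\bar\rho_k(x)\ \Longrightarrow\ \|f_k'(x)-f_k'(y)\|\le\beta_k,\quad\|\nu_k(x)-\nu_k(y)\|\le\sigma(n,\eta_k).\tag{4.5}$$

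Apply Lemma 4 to η_k, $\bar\rho_k$, ν_k and

$$W_k:=\{x\in Q:\operatorname{dist}(f_k'(x),K^+)\le\beta_k\}.$$

It gives Γ_k and then, for the width w_k, a function u_k. Set

$$f_{k+1}:=f_k+\frac4{l(k)}u_k,\qquad\rho_{k+1}:=\min\{\bar\rho_k,\ w_k+\operatorname{dist}(\cdot,\Gamma_k)\}.$$

For every $K'\in\mathcal K_{l(k)}$ and every x, Lemma 6 and (iii) give

$$\operatorname{dist}(f_k'(x),K')\ge\beta_k\ \Longrightarrow\ \operatorname{dist}(f_{k+1}'(x),K')\ge\tfrac12\beta_k-4\eta_k\ge3\beta_{k+1}.\tag{4.6}$$

Together with (iii), this yields (4.4) for k + 1, with a uniform constant A_{k+1}. It also shows that W_{k+1} ⊂ W_k.

Put f := lim f_k and Z := ⋂ W_k. By (ii), the convergence is uniform and |f − f₀| < ε/4.

To see that f is Lipschitz, suppose u_k′(x) ≠ 0. By (ii), (4.4) and (4.5), f_k′(x) is then within 2β_k of the bounded set K⁺ ∖ K⁻. So f′_{k+1}(x) either equals f_k′(x) or lies in a fixed bounded set. Hence the f_k have a common Lipschitz constant.

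The support of u_k lies within 2⁻ᵏ of W_k. Near any point outside Z, therefore, f = f_k for all large k. It follows that f is smooth off Z and that f′ ∉ K⁺ on Q ∖ Z.

*The points of Z.* Let x ∈ Z and p_k := f_k′(x). Fix l, and consider times k from the beginning of stage l onward. Call $K'\in\mathcal K_l$ *cleared* at time k if dist(p_k, K′) ≥ β_k. The cleared sets form an initial segment of the chain. By (4.4) and (4.6), this segment contains K⁻, never shrinks, and never contains K⁺.

Suppose the segment is the same at times k and j. Let K′ be its largest member and K″ the next member of the chain. Then p_k is within β_k of K″ ∖ K′, and p_j is within β_j of it. Hence

$$\|p_k-p_j\|\le3/l.\tag{4.7}$$

The segment is eventually constant, and l is arbitrary. So p_k converges to some p.

If k belongs to stage l and dist(x, Γ_k) ≥ w_k, then (iv) gives ‖p_{k+1} − p_k‖ ≥ 4/l. By (4.7) the segment grows at this step. It cannot grow at every step of the stage, and therefore

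$$Z\subset\bigcup_{k:\,l(k)=l}\{\operatorname{dist}(\cdot,\Gamma_k)<w_k\}\qquad\text{for every }l.\tag{4.8}$$

For small v ≠ 0, choose k with $\bar\rho_{k+1}(x)<\|v\|\le\bar\rho_k(x)$. For j > k we have $\bar\rho_j(x)\le\|v\|$ and $\bar\rho_j(x+v)\le2\|v\|$. Using (4.5) for f_k, (iii) for u_k, and (ii) for the later terms, we get

$$\frac{|f(x+v)-f(x)-\langle p,v\rangle|}{\|v\|}\le\|p_k-p\|+\beta_k+\frac{4L}{l(k)}+12\sum_{j>k}\eta_j.$$

The right side tends to 0 as v → 0. Thus f is differentiable everywhere, and (a) holds.

*Counting.* For 0 < δ ≤ 1, put

$$Q_k:=Q+(1+2^{-k})B,\qquad I_k(\delta):=\int_{Q_k}(\rho_k+\delta)^{1-n}dx.$$

Below, C_k denotes uniform constants which may change from line to line. For a line Λ and a ball B′ of radius t ≤ 1, integration over slices orthogonal to Λ gives

$$\int_{B'}(\operatorname{dist}(x,\Lambda)+\delta)^{1-n}dx\le C(n)\,t^n(t+\delta)^{1-n}\log(2/\delta).$$

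By Vitali's covering lemma, we can cover Q_{k+1} by balls B_i with centres x_i ∈ Q_{k+1} and radii $t_i=\bar\rho_k(x_i)/4$, such that the concentric balls ⅕B_i are disjoint. All these balls lie in Q_k. On B_i we have ρ_k ≤ 5t_i/c_k. By (i), ρ_{k+1} is bounded below on B_i by the minimum of t_i and the distances to a uniform number of lines. Hence

$$\int_{B_i}(\rho_{k+1}+\delta)^{1-n}\le C_k\log(2/\delta)\int_{\frac15B_i}(\rho_k+\delta)^{1-n}.$$

Summing over i and iterating, we find I_k(δ) ≤ C_k(log 2/δ)ᵏ.

Take a maximal δ-separated subset of {x ∈ Q : ρ_k(x) ≤ δ}. The open balls of radius δ/2 about its points are disjoint, and each contributes at least a constant multiple of δ to I_k(δ). So there are uniform constants $C_k^*$ with

$$N(\{x\in Q:\rho_k(x)\le\delta\},\delta)\le C_k^*\,\delta^{-1}(\log2/\delta)^k.\tag{4.9}$$

*The widths.* Let k_l be the first step after stage l. Before choosing any width, fix a strictly decreasing sequence δ_l → 0 in (0, 1) such that

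$$C^*_{k_{l+1}}(\log2/\delta)^{k_{l+1}}\le(\log1/\delta)^{\psi(\delta)}\qquad\text{for }\delta\le\delta_l.\tag{4.10}$$

This is possible because ψ → ∞ and the constants are uniform.

At step k, the set Γ_k is known before w_k is chosen. For some b_k and all w < 1, its w-neighbourhood is covered by at most b_k/w balls of radius 2w. By (4.1), we can choose w_k so that

$$2w_k\le\delta_{l(k)},\qquad b_k\,h(2w_k)/w_k\le2^{-k}.$$

Then (4.8), with l large, gives (b).

If δ_{l+1} ≤ δ ≤ δ_l, then (4.8) for stage l + 1 shows that $\rho_{k_{l+1}}\le\delta_{l+1}\le\delta$ on Z. Now (4.9) and (4.10) give (c). □

*Remark 4.1.* Optimality has been established only when [x, Y] is finite-dimensional. We do not know whether Theorem 2.1 can be strengthened when Y is, for instance, an infinite-dimensional ball.

## 5. EXCEPTIONAL SETS FOR WEAK MONOTONICITY

Now let D ⊂ ℝⁿ be any nonempty compact convex set with 0 ∉ D, and let m be the dimension of its linear span. For a differentiable function on ℝⁿ, [3, Theorem 6.1] shows that if

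$$\min_{d\in D}\langle f'(z),d\rangle\le0\tag{5.1}$$

for all z, then for all x and t > 0,

$$\min_{x+tD}f\le f(x).\tag{5.2}$$

**Definition 5.1.** A set A is *negligible for D* if the following holds for every differentiable f on an open set O. If (5.1) is satisfied on O ∖ A, then (5.2) is satisfied whenever t > 0 and [x, x + tD] ⊂ O.

For m = 1, Lebesgue null sets are negligible, by the one-variable result and Fubini's theorem.

**Theorem 5.1.** *Let m ≥ 2 and s := n − m + 1.*

*(a) For a gauge h, all sets of σ-finite $\mathcal H^h$ measure are negligible for D if and only if*

$$\liminf_{\delta\downarrow0}h(\delta)/\delta^s>0.$$

*When this condition fails, some compact $\mathcal H^h$-null set is not negligible.*

*(b) For a positive function ω, all bounded sets A satisfying N(A, δ) ≤ ω(δ) for small δ are negligible for D if and only if*

$$\liminf_{\delta\downarrow0}\frac{\log(\delta^s\omega(\delta))}{\log\log(1/\delta)}<\infty.$$

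*Proof.* Let E be the span of D. Suppose that A is not negligible, and that (5.2) fails for f, x and t. By continuity it also fails at x + y, for all y in a small ball B′ of $E^\perp$ centred at 0. (If m = n, then B′ is a point.)

For such y, the mean value set for the point x + y, the set x + y + tD and r = 0 is nonempty. By (5.1), it lies in the slice A_y := A ∩ (x + y + E). Theorems 2.1 and 3.1 apply once f is set equal to +∞ outside a suitable compact subset of O. They show that A_y neither has σ-finite length nor is 1-thin. By Eilenberg's inequality, A is not σ-finite for $\mathcal H^s$. This proves sufficiency in (a).

Suppose also that A is bounded. Let v_δ(y) be the m-dimensional volume of the slice at y of the open δ-neighbourhood of A. Then v_δ(y) ≥ cδᵐN(A_y, 2δ), so for every J and every y ∈ B′,

$$\frac{v_\delta(y)}{\delta^{m-1}(\log1/\delta)^J}\to\infty.$$

The integral of v_δ over B′ is at most CδⁿN(A, δ). By Fatou's lemma, A is not s-thin. This proves sufficiency in (b).

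For necessity, we apply Theorem 4.1 in E. Take K = {p ∈ E : ⟨p, d⟩ ≥ 0 for all d ∈ D}, which contains no line. Let Q be a ball of E containing [0, D] in its interior. Let f₀ be linear with f₀ ≥ 1 on D, and let ε = 1/4. Extend the resulting f to be constant along $E^\perp$. With B″ the closed unit ball of $E^\perp$, put

$$O:=\operatorname{int}(Q\times B''),\qquad A:=Z\times B''.$$

Then (5.1) holds on O ∖ A, but min_D f > f(0). So A is not negligible.

The product of B″ with a ball of radius δ in E is covered by $O(\delta^{m-n})$ balls of radius δ. If the condition in (a) fails, use $\delta^{m-n}h(2\delta)$ in place of h in (4.1). This gives $\mathcal H^h(A)=0$. If the condition in (b) fails, use

$$\psi(\delta)=\frac{\log(\delta^s\omega(\delta))}{\log\log(1/\delta)}-1.$$

This gives N(A, δ) ≤ ω(δ) for small δ. □

## 6. THE GRADIENT PROBLEM AND FIRST-ORDER EQUATIONS

**Theorem 6.1.** *Let dim H ≥ 2, let O and G be open subsets of H, and let f be differentiable on O. Suppose that E := {z ∈ O : f′(z) ∈ G} is nonempty. Then E does not have σ-finite length. If H = ℝⁿ, it is not a countable union of 1-thin sets.*

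*Conversely, let n ≥ 2, and let a gauge h and a function ψ satisfy (4.1). There is such a nonempty set E ⊂ ℝⁿ, with O and G balls and f Lipschitz, for which $\mathcal H^h(E)=0$ and $N(E,\delta)\le\delta^{-1}(\log1/\delta)^{\psi(\delta)}$ for all small δ.*

*Proof.* Let x ∈ E and p = f′(x). Choose α, t > 0 with p + αB ⊂ G and x + 2tB ⊂ O. Consider f − ⟨p, ·⟩, set equal to +∞ off x + 2tB, with Y = x + tB and r = −αt. Its mean value set is

$$\{z\in Y:\|f'(z)-p\|<\alpha\}.$$

This set contains x and lies in E, so Theorems 2.1 and 3.1 give the first part.

For the converse, apply Theorem 4.1 with K = B, Q = 2B, f₀ = 0, ε = 1/4, and h(2δ) in place of h(δ). Let O and G be the interiors of Q and K. Then E ⊂ Z. The Clarke–Ledyaev theorem, with x = 0, Y = B and r = −1, shows that E is nonempty. □

**Corollary 6.1.** *Let dim H ≥ 2, let F : H × ℝ × H → ℝ be continuous, and let u be differentiable on an open set O. If*

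$$F(z,u(z),u'(z))=0$$

*for all z ∈ O outside a set of σ-finite length, then the equation holds throughout O. When H = ℝⁿ, the exceptional set may instead be a countable union of 1-thin sets.*

*Proof.* Suppose that the equation fails at z₀. By continuity, it fails at every z near z₀ for which u′(z) lies in a suitable open neighbourhood of u′(z₀). By Theorem 6.1, these points cannot all belong to the exceptional set. □

*Remark 6.1.* In ℝⁿ, neither size condition can be relaxed. For F(z, u, p) = max{0, 1 − ‖p‖}, the function constructed in Theorem 6.1 violates the equation exactly on E.
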